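\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\par}

\title{Event-Triggered Quantized Nash Equilibrium Seeking:\\
Short Proofs and the Scope of the Privacy Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the algorithm of Meng and Ma for aggregative games, in which players broadcast randomly rounded estimates at random times. Almost sure convergence to the Nash equilibrium is proved under the original stepsize conditions by a short argument that needs neither a Lipschitz assumption nor a martingale convergence theorem. One coupling then turns any sensitivity bound into $(0,\delta)$-differential privacy, with the original constants. The original privacy theorem follows as printed, but its adjacency relation is shown to be empty. Under the natural correction of that relation, the infinite-horizon claim is refuted by an explicit example.
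\end{abstract}

\section{Introduction}

In an aggregative game, a player's cost is determined by its own decision and the average decision. Koshal, Nedi\'c and Shanbhag \cite{KNS} showed that players on a graph can reach the Nash equilibrium (NE) by exchanging estimates of this average. Because the estimates reveal information about the costs, differentially private variants were developed, first with added noise \cite{Ye,WN} and then, following \cite{WB}, with stochastic quantization \cite{Huo,Zhao}.

Meng and Ma \cite{MM} combined quantization with a stochastic event-trigger. Their Theorem 1 asserts almost sure convergence, and their Theorem 2 asserts privacy over infinitely many iterations. Their convergence proof links the decision error and the estimation error through a Lipschitz condition, and applies a result on vector stochastic recursions from \cite{WN}. The closest earlier analyses also use a Lipschitz condition and a supermartingale convergence lemma. These are \cite{KNS}, for exact messages, and \cite{Huo}, for quantized messages with no trigger, under strong monotonicity and bounded gradients.

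Our proofs start from the difference between a player's estimate and its decision. This difference is bounded by a deterministic constant, and it is a function of the public messages. The contributions are as follows.

1) Theorem 1 of \cite{MM} is proved in full, with its Lipschitz assumption removed. One telescoping sum of expectations controls the estimation error, and the rest of the argument is deterministic. The two errors are never combined in a joint recursion.

2) The case analysis and the composition theorem used for Theorem 2 of \cite{MM} are replaced by one coupling, valid for every adjacency relation.

3) The scope of that theorem is clarified. Its sensitivity bound holds as printed only because no two games are adjacent. If adjacency is corrected to mean that the costs agree near the NE, the infinite-horizon claim is false, so we give a counterexample to that version instead of a proof.

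Several ingredients are known. The difference variable appears in \cite{BBG,Car}, and treating the fast variable first is the two-time-scale principle of \cite{Borkar}. Estimate \eqref{sum} extends Lemma 1 of \cite{Huo} to triggered messages, and the quantizer's share of the privacy bound is also in \cite{Huo}. Deducing convergence from a weighted sum and small increments is a classical device \cite{AIS,BT}, as is the trapping argument in Part III \cite{Shor}. Each is proved here in the form needed.

\hd{Notations.} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\one$ is the all-ones vector, and $\Pi_S$ is the projection onto $S$. Constants in $O(\cdot)$ are deterministic and independent of the iteration $k$.

\section{Preliminaries and Problem Formulation}

\subsection{Aggregative Game}

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\R$ and pays $f_i(x_i,\bar x)$, where $\bar x=\frac1N\sum_jx_j$. Let $\Omega=\prod_i\Omega_i$ and $\bar\Omega=\{\bar x:x\in\Omega\}$. The derivative of this cost with respect to $x_i$ is $F_i(x_i,\bar x)$, where $F_i=\partial_1f_i+\frac1N\partial_2f_i$. Write
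\[
F(x,y)=\big(F_i(x_i,y_i)\big)_{i=1}^N,\qquad \phi(x)=F(x,\bar x\one).
\]

\hd{Definition 1 (NE).} A profile $x^*\in\Omega$ is an NE if each $x_i^*$ minimizes the cost of player $i$ when the other decisions are held at $x^*$.

\medskip
The communication graph is undirected and connected. Its symmetric weight matrix $L$ is positive on edges, zero on other off-diagonal entries, and satisfies $L\one=0$. Hence there is $\mu>0$ such that the eigenvalues of $L$ on $\one^\perp$ lie in $[-\|L\|,-\mu]$. The assumptions of \cite{MM} are the following.

\hd{Assumption 1.} Each $\Omega_i$ is compact and convex. Each cost is convex in the player's own decision, and $f_i$ is $C^1$ on an open set containing $\Omega_i\times\bar\Omega$.

\hd{Assumption 2.} Each $F_i(x_i,\cdot)$ is Lipschitz on $\bar\Omega$, uniformly in $x_i$.

\hd{Assumption 3.} $\langle\phi(x)-\phi(x'),x-x'\rangle>0$ for all distinct $x,x'\in\Omega$.

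\medskip
Assumption 2 will not be used. Under Assumptions 1 and 3 there is a unique NE $x^*$ \cite[Proposition 1]{KNS}. Its first-order conditions give $\langle\phi(x^*),x-x^*\rangle\ge0$ on $\Omega$, so by Assumption 3,
\begin{equation}\label{pos}
\langle\phi(x),x-x^*\rangle>0\qquad\text{for all }x\in\Omega\setminus\{x^*\}.
\end{equation}

\hd{Remark 1.} Estimates may leave $\bar\Omega$, so the algorithm needs $F_i$ on $\Omega_i\times\R$. We take it to be measurable and bounded on bounded sets. This asks less than \cite{MM}, whose proof uses both a uniform bound on $F_i$ and the Lipschitz inequality at the estimates.

\subsection{Differential Privacy}

\hd{Definition 2 (Adjacency).} An adjacency relation is a set of pairs of games in which the two games differ in the data of one player $i$ only. They share the graph, the initial point and the algorithm's parameters.

\medskip
The relation of \cite[Definition 3]{MM} requires, in addition, an open interval $B$ centered at $x_i^*$ such that
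\begin{equation}\label{adj}
\Pi_{\Omega_i}[\iota-\lambda F_i(\iota,\cdot)]-\iota
=\Pi_{\Omega_i'}[\iota'-\lambda F_i'(\iota',\cdot)]-\iota'
\qquad\text{for all }\iota,\iota'\in B,\ \lambda>0.
\end{equation}
Primes on game data and on iterates refer to the second game.

\hd{Definition 3 (Differential Privacy).} An observation $M$ is $(\epsilon,\delta)$-differentially private if $\Prob(M\in\mathcal O)\le e^\epsilon\Prob(M'\in\mathcal O)+\delta$ for all adjacent games and all measurable $\mathcal O$. For privacy over iterations $0,\dots,T$, the observation is the record of all broadcasts and silences. For privacy at iteration $k$, it is the record of that iteration, given a common earlier record.

\section{Differentially Private Distributed NE Seeking}

This section recalls the method of \cite{MM}. Its parameters are $\sigma>1$, $a\in(0,1)$, $c,d>0$, stepsizes $\lambda_k>0$, and positive factors $\gamma_k\to0$.

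\subsection{Privacy-Preserving Mechanism}

Player $i$ keeps an estimate $y_i^k$ of $\bar x^k$. Let $\tilde y_i^k$ be its latest broadcast up to and including iteration $k$. Every player broadcasts at $k=0$. At $k\ge1$, player $i$ broadcasts exactly when
\begin{equation}\label{trig}
\xi_i^k>\sigma e^{-c(\rho_i^k)^2/\gamma_k},\qquad \rho_i^k=\tilde y_i^{k-1}-y_i^k .
\end{equation}
The value sent is
\begin{equation}\label{quant}
Q(y_i^k)=d\,\lfloor y_i^k/d+U_i^k\rfloor ,
\end{equation}
which is the unbiased random rounding of $y_i^k$ to a neighboring multiple of $d$. The variables $\xi_i^k\sim\mathrm{Uniform}(a,1)$ and $U_i^k\sim\mathrm{Uniform}(0,1)$ are all independent.

\subsection{Algorithm Design}

\hd{Algorithm 1.} Start from $y^0=x^0\in\Omega$. At iteration $k$, communicate by \eqref{trig}--\eqref{quant} and set
\begin{align}
x^{k+1}&=\Pi_\Omega[x^k-\lambda_kF(x^k,y^k)],\label{x}\\
y^{k+1}&=y^k+\gamma_kL\tilde y^k+x^{k+1}-x^k.\label{y}
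\end{align}
In terms of $w^k=y^k-x^k$, the second update is
\begin{equation}\label{w}
w^{k+1}=w^k+\gamma_kL\tilde y^k,\qquad w^0=0.
\end{equation}

\section{Convergence Analysis}

\hd{Theorem 1.} Let Assumptions 1 and 3 hold, and suppose that
\[
\sum_k\gamma_k=\sum_k\lambda_k=\infty,\qquad
\sum_k\gamma_k^2<\infty,\qquad \sum_k\lambda_k^2/\gamma_k<\infty .
\]
Then, almost surely, $x^k\to x^*$ and $y^k-\bar x^k\one\to0$.

\hd{Proof.} The sequence $b_k=\gamma_k^2+\lambda_k^2/\gamma_k$ is summable, and
\begin{equation}\label{steps}
(\gamma_k+\lambda_k)^2=O(b_k),\qquad \lambda_k\le\gamma_k+b_k.
\end{equation}
Let $\varepsilon^k=\tilde y^k-y^k$, and let $\E_k$ denote expectation given iterations $0,\dots,k-1$, which determine $x^k$ and $y^k$. If player $i$ broadcasts, $\varepsilon_i^k$ is a fresh rounding error, with mean zero and size at most $d$. If it is silent, \eqref{trig} and $\xi_i^k>a$ give $|\varepsilon_i^k|=|\rho_i^k|<R_k:=\sqrt{\gamma_k\ln(\sigma/a)/c}$. Thus
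\begin{equation}\label{err}
\varepsilon^k=O(1),\qquad \E_k\varepsilon^k=O(\sqrt{\gamma_k}).
\end{equation}

\hd{Part I: The estimates are bounded.} By \eqref{w}, $w^k\perp\one$ and $w^{k+1}=(I+\gamma_kL)w^k+\gamma_kL(x^k+\varepsilon^k)$. As soon as $\gamma_k\|L\|\le1$, it follows that
\[
\|w^{k+1}\|\le(1-\mu\gamma_k)\|w^k\|+C\gamma_k\le\max\{\|w^k\|,C/\mu\}
\]
for a constant $C$. Hence $w^k$, $y^k$ and $F(x^k,y^k)$ are $O(1)$, and $x^{k+1}-x^k=O(\lambda_k)$.

\hd{Part II: The estimates track the average.} Put $z^k=y^k-\bar x^k\one$ and $r_k=\|z^k\|=O(1)$. Since $w^k\perp\one$, also $z^k\perp\one$. By \eqref{y},
\begin{equation}\label{z}
z^{k+1}-z^k=\gamma_kL(z^k+\varepsilon^k)+O(\lambda_k)=O(\gamma_k+\lambda_k).
\end{equation}
Expand $\|z^{k+1}\|^2$ using \eqref{steps}--\eqref{z}, and apply Young's inequality:
\begin{align*}
\E_kr_{k+1}^2&\le r_k^2-2\mu\gamma_kr_k^2+O(\gamma_k^{3/2}+\lambda_k)\,r_k+O(b_k)\\
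&\le r_k^2-\mu\gamma_kr_k^2+O(b_k).
\end{align*}
Taking expectations and summing gives
\begin{equation}\label{sum}
\E\sum_k\gamma_kr_k^2<\infty .
\end{equation}
Almost every sample path therefore has $\sum_k\gamma_kr_k^2<\infty$. Fix such a path. By \eqref{z} and \eqref{steps},
\[
r_{k+1}^3-r_k^3=3r_k^2(r_{k+1}-r_k)+O\big((r_{k+1}-r_k)^2\big)=O(\gamma_kr_k^2+b_k).
\]
These increments are absolutely summable, so $r_k$ converges. Its limit is $0$ because $\sum_k\gamma_k=\infty$.

\hd{Part III: The decisions converge.} Each $F_i$ is uniformly continuous on a compact neighborhood of $\Omega_i\times\bar\Omega$, so $r_k\to0$ gives $F(x^k,y^k)-\phi(x^k)\to0$. Put $D_k=\|x^k-x^*\|$. Since the projection is nonexpansive and $\lambda_k\to0$,
\[
D_{k+1}^2\le D_k^2-2\lambda_k\big(\langle\phi(x^k),x^k-x^*\rangle+o(1)\big).
\]
Fix $t>0$. By \eqref{pos} and compactness, the inner product is at least some $m>0$ whenever $D_k\ge t$. Also $x^{k+1}-x^k\to0$. Hence, for all $k$ beyond some $k_0$,
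\[
D_k\ge t\ \Rightarrow\ D_{k+1}^2\le D_k^2-m\lambda_k,
\qquad\qquad D_k<t\ \Rightarrow\ D_{k+1}<2t.
\]
As $\sum_k\lambda_k=\infty$, the first implication forces $D_k<t$ for some $k>k_0$. From then on, the two implications keep $D_k<2t$. Since $t$ is arbitrary, $x^k\to x^*$. \done

\hd{Remark 2.} Part III needs the gradient error to vanish, but needs no rate for it. This is why Assumption 2 can be dropped. The law of $\xi_i^k$ entered only through $\xi_i^k>a$, so the proof also covers any process in $(a,1)$ that is independent of the rounding.

\section{Privacy Analysis}

A game and a record of iterations $0,\dots,k-1$ determine $x^k$ and $y^k$. Sensitivity is measured along a common record, as in \cite{Huang} and as the privacy proof in \cite{MM} requires.

\hd{Definition 4 (Sensitivity).} $\Delta_k$ is the supremum of $\|y^k-y'^k\|$ over adjacent games and common earlier records, with $\sup\emptyset=0$.

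\hd{Lemma 1.} (i) Along a common record, $y^k-y'^k=x^k-x'^k$, and this vector vanishes outside the coordinate $i$ in which the games differ.

(ii) Under Assumptions 1 and 3, no pair of games satisfies \eqref{adj}. For that relation, $\Delta_k=0$.

\hd{Proof.} (i) By \eqref{w}, the record determines $w^k$. Every player $j\ne i$ then performs the same updates in both games.

(ii) Fix $u\in\bar\Omega$. By \eqref{adj}, $\Pi_{\Omega_i}[\iota-\lambda F_i(\iota,u)]-\iota$ does not depend on $\iota\in B$. Letting $\lambda\to0$ and comparing with $\iota=x_i^*$ shows that $B\subset\Omega_i=:[p,q]$. As $\lambda\to\infty$, the expression tends to $p-\iota<0$, to $0$, or to $q-\iota>0$, according as $F_i(\iota,u)$ is positive, zero or negative. This limit is constant on $B$ only if $F_i(\cdot,u)=0$ on $B$. Thus $\phi_i(x)=0$ whenever $x_i\in B$. Moving only the $i$th coordinate of $x^*$ within $B$ then contradicts Assumption 3. \done

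\hd{Theorem 2.} Take any adjacency relation, and let
\[
\beta_k=\frac{\sigma}{1-a}\sqrt{\frac{2c}{e\gamma_k}}+\frac1d .
\]
Algorithm 1 is $(0,\beta_k\Delta_k)$-differentially private at iteration $k$, and $(0,\sum_{k=0}^T\beta_k\Delta_k)$-differentially private over iterations $0,\dots,T$, for every $T\le\infty$. In particular, suppose that
\begin{equation}\label{sens}
\Delta_k\le\tilde C\lambda_k^2/\gamma_k\qquad\text{with $\tilde C$ independent of $k$, $c$ and $d$.}
\end{equation}
Then both guarantees hold with $\delta_k=\beta_k\tilde C\lambda_k^2/\gamma_k$ in place of $\beta_k\Delta_k$. If also $\sum_k\lambda_k^2/\gamma_k^{3/2}<\infty$, then $\sum_{k=0}^\infty\delta_k<1$ for all sufficiently large $d$ and sufficiently small $c$.

\hd{Proof.} Run both games with the same variables $\xi_j^k$ and $U_j^k$, and condition on a common record before iteration $k$. By Lemma 1(i), only player $i$ can act differently at $k$, and $|y_i^k-y_i'^k|\le\Delta_k$.

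The two trigger decisions differ only if $k\ge1$ and $\xi_i^k$ falls between the two thresholds in \eqref{trig}. The function $\rho\mapsto\sigma e^{-c\rho^2/\gamma_k}$ has Lipschitz constant $\sigma\sqrt{2c/(e\gamma_k)}$, and $|\rho_i^k-\rho_i'^k|\le\Delta_k$. This event thus has probability at most $(\beta_k-1/d)\Delta_k$. The two rounded values differ only if an integer falls between $y_i^k/d+U_i^k$ and $y_i'^k/d+U_i^k$, which has probability at most $\Delta_k/d$.

So the conditional probability of a disagreement at $k$ is at most $\beta_k\Delta_k$. Summing over the time of the first disagreement, the records through $T$ differ with probability at most $\sum_{k=0}^T\beta_k\Delta_k$. Both guarantees follow from $|\Prob(M\in\mathcal O)-\Prob(M'\in\mathcal O)|\le\Prob(M\ne M')$. Finally, since $\gamma_k$ is bounded, $\sum_k\delta_k$ is at most a constant times $(\sqrt c+1/d)\sum_k\lambda_k^2/\gamma_k^{3/2}$. \done

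\hd{Remark 3.} By Lemma 1(ii), \eqref{sens} holds for the relation \eqref{adj}. Theorem 2 of \cite{MM} therefore follows as printed, although it protects no pair of games. The derivation of \eqref{sens} in \cite{MM} omits triggering and quantization and obtains a contraction factor $1-|L_{ii}|\gamma_k$. Lemma 1(i) shows that this factor is absent along a common record.

\hd{Remark 4.} Some nonempty relations do satisfy \eqref{sens}. Fix the decision sets and constants $0<h_0<h_1$. Require both gradients of player $i$ to have the form $h(x,u)(x-v)$, with a common $v\in\Omega_i$ and with $h_0\le h\le h_1$. Once $h_1\lambda_k\le1$, each step multiplies $|x_i^k-v|$ by at most $1-h_0\lambda_k$, whatever the record. Hence $\Delta_k=O(\exp(-h_0\sum_{j<k}\lambda_j))$, uniformly in $c$ and $d$. This gives \eqref{sens} when $\lambda_k$ is of order $k^{-\nu}$ with $0<\nu<1$.

\section{Counterexample}

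The natural correction of \eqref{adj} imposes it only for $\iota=\iota'$, so that costs which agree near $x_i^*$ are adjacent. We show that large $d$ and small $c$ then fail to give long-term privacy. The proofs above do not depend on this section.

\hd{Proposition 1.} Fix $\sigma$ and $a$, and stepsizes as in Theorem 1 with $\gamma_{k+1}/\gamma_k\to1$. There are two games satisfying Assumptions 1--3, with the same NE, that differ only in $f_1$ and only for $|x_1-x_1^*|>1/4$, and that have the following property. For all sufficiently small $c$ and every $d$, some event in the record has probability $1$ in the first game and $0$ in the second.

\hd{Proof.} Put $\theta=\sqrt{\ln\sigma/\ln(\sigma/a)}$. By \eqref{trig}, a player is surely silent if $|\rho_i^k|\le\theta R_k$ and surely broadcasts if $|\rho_i^k|\ge R_k$. Take $N>8/\theta$, any connected graph, $\Omega=[0,2]^N$, $x^0=0$, and
\[
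f_1(x,u)=\tfrac12(Nu-1)^2,\qquad f_j(x,u)=\tfrac N2x^2\quad(j\ge2).
\]
The second game has $f_1'(x,u)=f_1(x,u)+(N-2)\max\{\tfrac34-x,0\}^2$. In the first game $\phi$ is affine, with quadratic form
\[
h_1^2+h_1\sum_{j\ge2}h_j+N\sum_{j\ge2}h_j^2\ \ge\ \tfrac12\|h\|^2 .
\]
The added term is convex, $C^1$, and depends on $x_1$ alone. So both games satisfy Assumptions 1--3, and both have the NE $(1,0,\dots,0)$.

All initial broadcasts equal $0$. Until another broadcast occurs, $w^k=0$, the players $j\ge2$ stay silent at $0$, and $|\rho_1^k|=x_1^k=s_k$, where
\[
s_0=0,\qquad s_{k+1}=\Pi_{[0,2]}[s_k-\lambda_kF_1(s_k,s_k)].
\]
Define $s_k'$ likewise. Neither sequence depends on $c$ or $d$. The functions
\[
F_1(s,s)=Ns-1,\qquad F_1'(s,s)=Ns-1-2(N-2)\max\{\tfrac34-s,0\}
\]
are strictly increasing, with zeros $1/N$ and $1/2$. The argument of Part III gives $s_k\to1/N<\theta/8$ and $s_k'\to1/2$.

Let $K$ be the first index with $R_K\le1/4$. As $c\to0$, every fixed $R_k$ tends to infinity, so $K\to\infty$ and $R_K/R_{K-1}\to1$. For small $c$ we therefore have $s_K'>1/4\ge R_K$, and $R_k>1/8$ for all $k\le K$. Only finitely many $s_k$ exceed $\theta/8$, so for small $c$ we also have $s_k\le\theta R_k$ for all $k\le K$. Total silence during iterations $1,\dots,K$ is thus certain in the first game and impossible in the second. \done

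\hd{Remark 5.} Proposition 1 rules out infinite-horizon $(\epsilon,\delta)$-differential privacy for this pair, for every $\epsilon$ and every $\delta<1$. It applies to the stepsizes in the simulation of \cite{MM}, where $\lambda_k$ and $\gamma_k$ have orders $k^{-0.95}$ and $k^{-0.55}$ and $\sum_k\lambda_k^2/\gamma_k^{3/2}$ is finite.

\section{Conclusion}

The convergence theorem of \cite{MM} follows from a deterministic bound, one sum of expectations and a trapping argument, with no Lipschitz condition. Its privacy constants follow from one coupling. The sensitivity in that coupling is exactly the gap between the two decision sequences of the player whose cost changes. Agreement of the costs near the NE does not control this gap well enough for privacy over an infinite horizon.

\begin{thebibliography}{99}\small
\bibitem{KNS} J. Koshal, A. Nedi\'c and U. V. Shanbhag. Distributed algorithms for aggregative games on graphs. \emph{Operations Research}, 64, 2016. arXiv:1605.00267.
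\bibitem{Ye} M. Ye, G. Hu, L. Xie and S. Xu. Differentially private Nash equilibrium seeking for networked aggregative games. arXiv:1911.10514, 2019.
\bibitem{WN} Y. Wang and A. Nedi\'c. Differentially private distributed algorithms for aggregative games with guaranteed convergence. \emph{IEEE Trans. Automatic Control}, 69, 2024.
\bibitem{WB} Y. Wang and T. Ba\c{s}ar. Quantization enabled privacy protection in decentralized stochastic optimization. \emph{IEEE Trans. Automatic Control}, 68, 2023.
\bibitem{Huo} W. Huo, X. Chen, K. Ding, S. Dey and L. Shi. Compression-based privacy preservation for distributed Nash equilibrium seeking in aggregative games. \emph{IEEE Control Systems Letters}, 2024. arXiv:2405.03106.
\bibitem{Zhao} W. Zhao, A. Xie, Y. Wu, X. Yi and X. Ren. A communication-efficient and differentially-private distributed generalized Nash equilibrium seeking algorithm for aggregative games. arXiv:2503.08494, 2025.
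\bibitem{MM} Q. Meng and Q. Ma. Dual privacy guarantees for distributed Nash equilibrium seeking in aggregative games. arXiv:2605.26931v1, 2026.
\bibitem{BBG} M. Bianchi, G. Belgioioso and S. Grammatico. Fast generalized Nash equilibrium seeking under partial-decision information. arXiv:2003.09335, 2020.
\bibitem{Car} G. Carnevale, F. Fabiani, F. Fele, K. Margellos and G. Notarstefano. Tracking-based distributed equilibrium seeking for aggregative games. arXiv:2210.14547, 2022.
\bibitem{Borkar} V. S. Borkar. Stochastic approximation with two time scales. \emph{Systems \& Control Letters}, 29, 1997.
\bibitem{AIS} Ya. I. Alber, A. N. Iusem and M. V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. \emph{Mathematical Programming}, 81, 1998.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optimization}, 10(3):627--642, 2000.
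\bibitem{Shor} N. Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem{Huang} Z. Huang, S. Mitra and N. Vaidya. Differentially private distributed optimization. \emph{Proc. ICDCN}, 2015. arXiv:1401.2596.
\end{thebibliography}

\end{document}
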